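# Optimal Completeness and Convergence Rates for Validated Lipschitz Analysis of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Shaikh, Li and Farjudian proposed a bisection algorithm that encloses the Lipschitz constant of a feedforward network, and stated its completeness for differentiable networks and for ReLU networks in general position. We give an algorithm for arbitrary Lipschitz activations and arbitrary norms whose limit is the tightest Scott-continuous enclosure of the Lipschitz constant. For every choice of weights, it is complete for a dense $G_\delta$ set of biases. This set has full measure when the activations have countably many kinks. For piecewise smooth activations and randomly perturbed biases, the expected width after $j$ bisections is $O(2^{-j})$, with a constant polynomial in the size and the gains of the network. In fixed input dimension $n$, the resulting running time grows as $s^{-n}$ with the noise level $s$. This exponent is optimal under the randomized Strong Exponential Time Hypothesis.

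**Keywords:** domain theory, neural network, Lipschitz constant, Clarke-gradient, smoothed analysis

**MSC classes:** 06B35, 49J52, 65G20, 68Q25

## 1 Introduction

An upper bound on the Lipschitz constant of a neural network certifies that small changes to the input have a limited effect on the output. Such a certificate is useful only if it is both correct and tight. A method is called *sound* if its intervals always contain the Lipschitz constant, and *complete* on a network if they shrink to that constant.

Zhou, Shaikh, Li and Farjudian [1] studied these properties through domain theory. Their main result [1, Theorems 4.19 and 4.21] states that an interval bisection algorithm is effective and complete on differentiable networks and on ReLU networks in general position. It does not cover a network that mixes ReLU with $\tanh$, or one whose activation is both curved and non-smooth, such as SELU or hard-swish. It also gives no bound on the number of bisections.

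We identify exactly the networks on which a sound method with finite-precision access to the parameters can be complete, and we give one algorithm that is complete on all of them. We then bound its rate of convergence. Even the ReLU case requires a change of algorithm, because the hyperbox gradients of [1] can lose a factor of two on a network in general position (Example 4.5).

### 1.1 Related work

Exact methods are available for piecewise linear networks. Jordan and Dimakis [2] proved that the chain rule is exact for ReLU networks in general position, and that almost all weights and biases give such a network. Bhowmick, D'Souza and Raghavan [3] compute the Lipschitz constant of any ReLU network by branching over polyhedra. Splittgerber [4] recently extended their method to all piecewise linear networks. These methods depend on linear feasibility tests. Bound propagation [5] and abstract interpretation of Clarke Jacobians [6] give sound bounds at lower cost. We know of no earlier completeness theorem or convergence rate for networks that are neither smooth nor piecewise linear.

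The problem is hard in the worst case. Froese et al. [7] proved parameterized hardness in the input dimension, and Li, Liu and You [8] proved APX-hardness with a single input. Our lower bound adapts the folding construction of [8]. Related one-input constructions appear in [9].

We therefore use smoothed analysis [10], with high-probability guarantees in the style of [11]. Soltanalian [12] showed that parameter noise does not make exact verification of general ReLU networks polynomial, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the other direction, Hanin and Rolnick [13] bounded the expected number of activation regions of ReLU networks with random biases. Together with [3], this already leads to polynomial running times for such networks in fixed dimension. That route is unavailable for curved activations, and our proof does not count regions.

We borrow two further ideas. Tightest robust approximations are due to Moggi et al. [14]. The fact that biases control the pre-activations independently was exploited by Lee, Park and Aiken [15], who studied derivatives with respect to the parameters.

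### 1.2 Contributions

**Optimal completeness.** For arbitrary Lipschitz activations, our algorithm converges to the tightest Scott-continuous enclosure of the Lipschitz constant. It is complete exactly where that constant is continuous in the parameters, and no sound finite-precision method is complete anywhere else (Theorems 3.2 and 4.2). The limit is computable (Theorem 4.3).

**Exact chain rule.** For *all* weights and a dense $G_\delta$ set of biases, the algorithm is complete and the chain rule gives the Clarke-gradient at *every* input. With countably many kinks, this holds for almost every bias (Theorem 3.3). A null set of kinks does not suffice (Example 3.4).

**Rate of convergence.** For piecewise smooth activations, arbitrary weights and random biases, the expected width is linear in the mesh size (Theorem 5.2). The constant is polynomial in the number of neurons and in the gains defined in Section 2.3. Depth and input dimension enter only through these quantities.

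**Running time.** In fixed input dimension we obtain a smoothed running time polynomial in the size and the gains (Corollary 5.4). Its exponent in the noise level matches a conditional lower bound (Theorem 5.5).

### 1.3 Structure of the paper

Section 2 fixes the notation. Section 3 studies the Lipschitz constant as a function of the parameters. Section 4 presents the algorithm, and Section 5 analyzes its rate and cost. Section 6 lists the remaining questions.

## 2 Preliminaries

### 2.1 Clarke-Gradient

For a Lipschitz map $F:\mathbb R^n\to\mathbb R^m$, the Clarke-gradient $\partial F(x)$ is the convex hull of all limits of Jacobians $DF(x_\nu)$, where $x_\nu\to x$ are points of differentiability.

We use the following facts about a Lipschitz function $\sigma:\mathbb R\to\mathbb R$ [16, Chapter 2]. Each $\partial\sigma(t)$ is a non-empty compact interval, and the graph of $\partial\sigma$ is closed. If $\partial\sigma(t)$ is a singleton, then $\sigma$ is differentiable at $t$. Otherwise, we call $t$ a *kink*.

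For a compact interval $Z$, let $\partial\sigma(Z)$ be the convex hull of $\bigcup_{t\in Z}\partial\sigma(t)$. This compact interval contains every difference quotient of $\sigma$ over $Z$, since such a quotient is an average of $\sigma'$.

### 2.2 Networks

Number the $k$ hidden neurons in topological order. A network $N:\mathbb R^n\to\mathbb R^m$ is given by
$$z=Ax+W\sigma(z)+b,\qquad N(x)=V\sigma(z).\tag{1}$$
Here $W$ is strictly lower triangular, and $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_k(z_k))$ with each $\sigma_i$ Lipschitz. This includes layered networks and networks with skip connections. By rescaling the columns of $W$ and $V$, we assume that each $\sigma_i$ is $1$-Lipschitz. We write $\theta=(A,W,V,b)$, and denote the solution of (1) by $z(x,b)$ or $z(x)$.

Fix any norms on $\mathbb R^n$ and $\mathbb R^m$, and give matrices the induced norm. Let $X=[-M,M]^n$ with $M>0$. Any other hyperbox with non-empty interior reduces to this one by an affine change of coordinates. The quantity to be computed is
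$$\lambda(\theta)=\sup_{x\ne y\in X}\frac{\|N(x)-N(y)\|}{\|x-y\|}=\operatorname*{ess\,sup}_{x\in X}\|DN(x)\|.$$

For a vector of slopes $d\in\mathbb R^k$, put
$$R(d)=(I-W\operatorname{diag}d)^{-1},\qquad J(d)=V(\operatorname{diag}d)R(d)A,\qquad g(d)=\|J(d)\|.$$
A path visits each neuron at most once, so $J$ is affine in each $d_i$ separately. Hence *every convex function of $J(d)$ attains its maximum over a hyperbox of slopes at a vertex*.

Two identities will be used repeatedly. First, let $e_i$ be the $i$-th unit vector and put $\gamma_i(t)=te_i-\sigma_i(t)We_i$. Then (1) says that
$$z(x,b)=(t_1,\dots,t_k)\iff b=\sum_i\gamma_i(t_i)-Ax.\tag{2}$$
Second, let $z=z(x,b)$ and $z'=z(x',b')$. Let $d_i$ be the difference quotient of $\sigma_i$ between $z_i$ and $z_i'$, or any element of $\partial\sigma_i(z_i)$ if the two coincide. Subtracting the two instances of (1) gives
$$z'-z=R(d)\big(A(x'-x)+b'-b\big).\tag{3}$$
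If $b'=b$, it follows that $N(x')-N(x)=J(d)(x'-x)$.

### 2.3 Gains

Let $\Delta_i\subseteq[-1,1]$ be the smallest closed interval containing all the sets $\partial\sigma_i(t)$, and let $\Delta=\prod_i\Delta_i$. Numbers $\Lambda>0$, $K\ge1$ and $G>0$ are *gains* of the network if, for every $d\in\Delta$:

- the absolute row sums of $R(d)A$ are at most $\Lambda$;
- the absolute row sums of $R(d)W$ and the absolute column sums of $W$ are at most $K$;
- the matrix $J(d)$ and its partial derivatives in $d_1,\dots,d_k$ have norm at most $G$.

In particular,
$$\|J(d)-J(d')\|\le G\|d-d'\|_1\qquad(d,d'\in\Delta).\tag{4}$$
Since $R(d)=I+R(d)W\operatorname{diag}d$, the absolute row sums of $R(d)$ are at most $K+1$.

Gains do not depend on the biases. Valid values can always be computed from the entrywise bound $|R(d)|\le(I-|W|)^{-1}$, although they may be exponential in the depth. For a layered network with Euclidean norms whose weight matrices have spectral norm at most one, we may take $\Lambda=\sqrt n$, $K=k$ and $G=1$, whatever the depth.

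### 2.4 Domain Theory

Let $\mathbb{IR}_\bot$ and $\mathbb{KR}^n_\bot$ be the domains of compact intervals and of non-empty compact sets, ordered by reverse inclusion, with a bottom element added. An interval-valued map on a Euclidean space is Scott-continuous exactly when its lower end is lower semicontinuous and its upper end is upper semicontinuous [17].

A map $\Phi$ into either domain is computable if the relation $\Phi(\theta)\subseteq C^\circ$ is semi-decidable from approximations of $\theta$. Here $C$ ranges over rational intervals, or over finite unions of rational hyperboxes, respectively. See [1, 18] for background.

## 3 Robust Approximation of the Lipschitz Constant

Write $\partial\sigma(z)=\prod_i\partial\sigma_i(z_i)$. The chain rule produces the set of matrices
$$\mathcal J(x)=\{J(d):d\in\partial\sigma(z(x))\}.$$
Define
$$\mu(x)=\max_{J\in\mathcal J(x)}\|J\|,\qquad \lambda^+(\theta)=\max_{x\in X}\mu(x).$$
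The relation $d\in\partial\sigma(z(x))$ is closed in $(\theta,x,d)$, and $d$ is bounded. Therefore these maxima exist, and $\mu$ and $\lambda^+$ are upper semicontinuous.

### 3.1 The Tightest Robust Approximation

Fix the weights. For a matrix $P\in\mathbb R^{m\times n}$ and a closed axis-parallel cube $Q$ of positive side, let
$$\ell_{P,Q}(b)=\sup\{\langle P,DN(x)\rangle: x\in Q,\ DN(x)\text{ exists}\},$$
$$u_{P,Q}(b)=\max\{\langle P,J\rangle:x\in Q,\ J\in\mathcal J(x)\}.$$
We omit the subscripts when they are fixed.

**Lemma 3.1.**

1. *The function $\ell$ is the essential supremum of $\langle P,DN\rangle$ over $Q$. It is lower semicontinuous in $b$, while $u$ is upper semicontinuous.*
2. *We have $\ell\le u$.*
3. *For every $b$ there is a sequence $v_\nu\to0$ with $u(b)\le\liminf_\nu\ell(b+v_\nu)$. If the activations have countably many kinks, the sequence can be taken from a countable family that does not depend on $b$.*

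*Proof.* (1) Consider the average of a partial derivative of $N$ over a cube $C\subseteq Q$. It equals the mean difference of $N$ between two opposite faces, divided by the side length. Hence the average of $DN$ over $C$ is continuous in $b$. It also tends to $DN(x)$ when $C$ shrinks to a point of differentiability $x\in C$.

Thus $\ell$ is the supremum of the averages of $\langle P,DN\rangle$ over cubes in $Q$. Both claims about $\ell$ follow. The claim about $u$ follows from the closedness noted above.

(2) At almost every $x$, all the functions $z_i$ and $\sigma_i\circ z_i$ are differentiable. Take difference quotients at such an $x$ in a direction $v$. Since $\partial\sigma_i$ has a closed graph,
$$\nabla(\sigma_i\circ z_i)(x)\cdot v\ \in\ \partial\sigma_i(z_i(x))\,\big(\nabla z_i(x)\cdot v\big).$$
The linear form on the left therefore vanishes on the kernel of $\nabla z_i(x)$. So it equals $d_i\nabla z_i(x)$ for some $d_i\in\partial\sigma_i(z_i(x))$. Differentiating (1) gives $DN(x)=J(d)\in\mathcal J(x)$, and part (1) yields $\ell\le u$.

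(3) For each neuron $i$, each kink $a$ of $\sigma_i$, and each end point of $\partial\sigma_i(a)$, fix a sequence of points of differentiability that tends to $a$ and along which $\sigma_i'$ tends to that end point.

The maximum $u(b)$ is attained at some $x\in Q$ and some vertex $d$ of $\partial\sigma(z)$, where $z=z(x,b)$. If $z_i$ is a kink, let $t_{i,\nu}$ be the sequence fixed for $(i,z_i,d_i)$. Otherwise, let $t_{i,\nu}=z_i$. Put
$$v_\nu=\sum_{i:\ z_i\text{ is a kink}}\big(\gamma_i(t_{i,\nu})-\gamma_i(z_i)\big).$$
Then $v_\nu\to0$, and $z_i(x,b+v_\nu)=t_{i,\nu}$ for all $i$ by (2). By the classical chain rule, the network with bias $b+v_\nu$ is differentiable at $x$, and its Jacobian there tends to $J(d)$. This proves the inequality.

The sequence $(v_\nu)$ depends only on the finite list of triples $(i,z_i,d_i)$ for which $z_i$ is a kink. With countably many kinks there are countably many such lists. ∎

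Taking $Q=X$ and the supremum over $P$ in the dual unit ball, we obtain
$$\lambda=\sup_P\ell_{P,X}\ \le\ \max_Pu_{P,X}=\lambda^+.\tag{5}$$

**Theorem 3.2 (Optimality).** *The map $\theta\mapsto[\lambda(\theta),\lambda^+(\theta)]$ is Scott-continuous. Moreover:*

1. *Fix the weights. A closed interval that contains $\lambda(b')$ for all $b'$ near $b$ contains $[\lambda(b),\lambda^+(b)]$.*
2. *Every Scott-continuous interval map that contains $\lambda$ everywhere contains $[\lambda,\lambda^+]$ everywhere.*
3. *We have $\lambda(\theta)=\lambda^+(\theta)$ if and only if $\lambda$ is continuous at $\theta$.*

*Proof.* The function $\lambda$ is a supremum of difference quotients, each continuous in $\theta$. It is therefore lower semicontinuous, which gives Scott-continuity.

Apply Lemma 3.1(3) to a maximizing $P$ in (5). This gives $v_\nu\to0$ with
$$\lambda^+(b)\le\liminf_\nu\lambda(b+v_\nu).$$
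Part (1) follows at once. So does part (2), because the upper end of a Scott-continuous map is upper semicontinuous. The same inequality shows that continuity of $\lambda$ at $\theta$ forces $\lambda^+(\theta)=\lambda(\theta)$. The converse follows from $\lambda\le\lambda^+$ and the two semicontinuity properties. ∎

Consider a sound method that learns the biases through open enclosures. Each interval it returns rests on finitely many queries, so it is valid throughout a neighborhood of $b$. By part (1), no such method can improve on $[\lambda,\lambda^+]$.

### 3.2 Exact Chain Rule

Call $b$ *exact* for the given weights if $\ell_{P,Q}(b)=u_{P,Q}(b)$ for every $P$, whenever $Q$ is $X$ or a cube with rational vertices.

**Theorem 3.3 (Exact Chain Rule).** *Fix arbitrary weights and Lipschitz activations.*

1. *If $b$ is exact, then $\lambda=\lambda^+$, and $\partial N(x)=\operatorname{co}\mathcal J(x)$ for every $x\in\mathbb R^n$.*
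2. *The exact biases form a dense $G_\delta$ subset of $\mathbb R^k$.*
3. *If the activations have countably many kinks, then almost every bias is exact.*

*Proof.* (1) The first claim follows from (5). For the second, let rational cubes $Q$ shrink to $x$ while containing it in their interiors. Then $\ell_{P,Q}$ tends to the support function of $\partial N(x)$ at $P$, and $u_{P,Q}$ tends to that of $\mathcal J(x)$. Hence these support functions agree.

Both $\ell$ and $u$ are continuous in $P$, so exactness need only be checked for rational $P$. In parts (2) and (3) we may therefore fix one of countably many pairs $(P,Q)$.

(2) For $\varepsilon>0$, the set $\{u-\ell\ge\varepsilon\}$ is closed. Suppose that it contains an open ball $O$, and choose $b\in O$ with $\ell(b)>\sup_O\ell-\varepsilon$. Lemma 3.1(3) gives $u(b)\le\sup_O\ell<\ell(b)+\varepsilon$, a contradiction. The set is thus nowhere dense, and Baire's theorem applies.

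(3) Fix a sequence $(v_\nu)$ from the countable family of Lemma 3.1(3). Since $\ell$ is bounded and measurable, $\ell(\cdot+v_\nu)\to\ell$ in $L^1_{\mathrm{loc}}$. A subsequence converges almost everywhere, so $\liminf_\nu\ell(b+v_\nu)\le\ell(b)$ outside a null set. Outside the union of these null sets, Lemma 3.1 gives $u(b)=\ell(b)$. ∎

Part (3) covers piecewise $C^1$ activations, convex activations, and differences of convex activations. Its hypothesis cannot be weakened to a null set of kinks.

**Example 3.4.** Fix $\varepsilon>0$. Let $C$ be the middle-third Cantor set, and let $c_1,c_2,\dots$ be the midpoints of its bounded gaps. The set $C'=C\cup\{c_1,c_2,\dots\}$ is compact and null. Choose decreasing radii $r_\nu>0$ so that $(c_\nu-r_\nu,c_\nu+r_\nu)$ lies in its gap and the $2r_\nu$-neighborhood of $C'$ has measure at most $\varepsilon2^{-\nu}$.

Let $O$ be the union of these intervals. The set $O-O$ is covered by the $2r_\nu$-neighborhoods of $\pm(c_\nu-C')$, so its measure is at most $2\varepsilon$. The function $\sigma(t)=\int_0^t\mathbf 1_O$ has a null set of kinks, and $1\in\partial\sigma(t)$ for all $t\in C$.

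Consider $N(x)=\sigma(x+b_1)+\sigma(x+b_2)$ on $[-1,1]$, with $b\in[0,1]^2$. Since $C-C=[-1,1]$, some $x$ places both pre-activations in $C$. Hence $\lambda^+=2$. However, $\lambda\le1$ unless $b_1-b_2\in O-O$. Thus $\lambda<\lambda^+$ on a set of biases of measure at least $1-2\varepsilon$.

## 4 Validated Local Robustness Analysis

### 4.1 Maximization Algorithm

We keep the bisection scheme of [1], but we enclose the slopes of the neurons instead of the entries of the gradient. Let $\mathcal G_j$ be the $2^{jn}$ cubes obtained by bisecting $X$ along all coordinates $j$ times. The algorithm has a parameter $\kappa\ge0$, which is arbitrary in this section.

**Algorithm 1 (level $j$).** Put $h=h_j=2\Lambda M2^{-j}$ and $\beta=Gk\kappa h$.

1. For each $Q\in\mathcal G_j$, with center $c$, do the following.
   - Compute compact intervals $Z_i$ with
   $$z_i(c)+[-h/2,h/2]\subseteq Z_i\subseteq z_i(c)+[-h,h].$$
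   - Put $E_i=\partial\sigma_i(Z_i)$. Call neuron $i$ *wide* if $E_i$ has length greater than $2\kappa h$.
   - Let $\mathcal D$ be the set of vectors $d$ in which $d_i$ is an end point of $E_i$ for wide $i$, and the midpoint of $E_i$ otherwise.
   - Put $U(Q)=\beta+\max_{d\in\mathcal D}g(d)$.
   - Put $L(Q)=U(Q)-2\beta$ if no neuron is wide, and $L(Q)=0$ otherwise.
2. Let $U_j=\max_QU(Q)$.
3. Let $L_j$ be the largest of $0$, the numbers $L(Q)$, and the quotients $\|N(c)-N(c')\|/\|c-c'\|$ over distinct centers $c,c'$ of cubes in $\mathcal G_{\lfloor j/2\rfloor}$.
4. Return $[L_j,U_j]$ and $S_j=\bigcup\{Q\in\mathcal G_j:U(Q)\ge L_j\}$.

The sets $S_j$ approximate the non-empty compact set $S=\{x\in X:\mu(x)\ge\lambda\}$.

**Lemma 4.1 (Soundness).** *For every $j$, we have $L_j\le\lambda\le\lambda^+\le U_j$ and $S\subseteq S_j$.*

*Proof.* Fix $Q$ and put $E=\prod_iE_i$. By (3), $z_i(x)\in Z_i$ for all $x\in Q$. Every vertex of $E$ is within $\ell_1$-distance $k\kappa h$ of $\mathcal D$. Hence (4) gives
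$$\mu(x)\le\max_Eg\le U(Q)\le\max_Eg+\beta\qquad(x\in Q).\tag{6}$$
In particular, $\lambda^+\le U_j$.

Suppose that no neuron is wide, and let $d^0$ be the center of $E$. Choose distinct $x,y\in Q$ such that $J(d^0)$ attains its norm in the direction $x-y$. By (3), $N(x)-N(y)=J(d)(x-y)$ for some $d\in E$, and $\|J(d)-J(d^0)\|\le\beta$. Therefore $\lambda\ge g(d^0)-\beta=L(Q)$.

The other candidates for $L_j$ are at most $\lambda$ by definition. The inclusion $S\subseteq S_j$ now follows from (6). ∎

**Theorem 4.2 (Completeness).** *For every network, $L_j\to\lambda$, $U_j\to\lambda^+$, and $S_j\to S$ in the Hausdorff metric. Consequently:*

1. *The algorithm is complete at $\theta$ if and only if $\lambda$ is continuous at $\theta$.*
2. *For every choice of weights, it is complete at every exact bias. These biases form a dense $G_\delta$ set, which has full measure if there are countably many kinks. At an exact bias, $S$ is the set of $x\in X$ for which $\partial N(x)$ contains a matrix of norm $\lambda$.*

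*Proof.* The centers of $\mathcal G_{\lfloor j/2\rfloor}$ approximate any two distinct points of $X$. Hence $\liminf L_j\ge\lambda$, and soundness gives $L_j\to\lambda$.

Suppose that cubes $Q_j\in\mathcal G_j$ converge to a point $x$ along a subsequence. Their intervals $Z_i$ then converge to $z_i(x)$. By (6) and the closedness of the graphs of the $\partial\sigma_i$,
$$\limsup U(Q_j)\le\mu(x)$$
along that subsequence. Applied to maximizing cubes, this gives $\limsup U_j\le\lambda^+$ by compactness of $X$. Applied to cubes with $U(Q_j)\ge L_j$, it shows that every cluster point of a sequence $x_j\in S_j$ lies in $S$. Together with soundness, this proves the three limits.

The consequences follow from Theorems 3.2 and 3.3. ∎

### 4.2 Computability

**Theorem 4.3 (Computability).** *Suppose that $M$, the two norms, the activations, and the maps $\partial\sigma_i:\mathbb R\to\mathbb{IR}_\bot$ are computable. Then $\theta\mapsto[\lambda,\lambda^+]\in\mathbb{IR}_\bot$ and $\theta\mapsto S\in\mathbb{KR}^n_\bot$ are computable.*

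*Proof.* Let $t$ be rational. The relation $t<\lambda$ is semi-decided by searching the difference quotients at rational interior points of $X$.

The relation $\mu(x)<t$ holds exactly when some rational hyperbox contains $\partial\sigma(z(x))$ in its interior and has $g<t$ at all its vertices. It is therefore semi-decidable in $(\theta,x)$. So is $\mu(x)<\lambda$, by searching for a rational number between the two.

Universal quantification over the compact cube $X$ preserves semi-decidability, because one can search for a finite subcover [18]. This handles $\lambda^+<t$. It also handles $S\subseteq C^\circ$, which says that every $x\in X$ satisfies $x\in C^\circ$ or $\mu(x)<\lambda$. ∎

For piecewise linear networks, exact rational parameters allow one to avoid the obstruction of Theorem 3.2, as in [3, 4]. For general activations they do not.

**Example 4.4.** Let $a_1,a_2,\dots$ be a computable enumeration of the halting set without repetitions, and put
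$$\sigma(t)=\sum_{\nu\ge1}2^{-\nu}\max\{0,\tfrac14-(t-a_\nu)^2\}^2.$$
Both $\sigma$ and $\sigma'$ are computable and Lipschitz. For an integer $a$, consider the two-neuron network $\operatorname{ReLU}(x-1+\sigma(a))$ on $[-1,1]$. Its Lipschitz constant is $1$ if $a$ is in the halting set, and $0$ otherwise. Hence no sound algorithm is complete on all these networks, although their parameters are integers.

### 4.3 General Position ReLU Networks and Differentiable Networks

If the activations are continuously differentiable, then $\mathcal J(x)=\{DN(x)\}$, and every bias is exact.

For a ReLU network in general position, [2, Theorem 2] gives $\operatorname{co}\mathcal J(x)=\partial N(x)$ for all $x$. Thus $U_j$ converges to the largest norm of a Clarke-gradient over $X$, which is the target in [1, Theorem 4.19]. This value can exceed $\lambda$ only through gradients at the boundary of $X$. The hyperbox chain rule of [1] does not always reach that target.

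**Example 4.5.** The network
$$N(x)=\operatorname{ReLU}(x_1-x_2)+\operatorname{ReLU}(x_2+2)$$
is in general position. On $[-1,1]^2$ it equals $\max(x_1,x_2)+2$, so $\lambda=\lambda^+=1$ for the $\ell_\infty$ input norm.

On the diagonal, $\partial N$ is the segment from $(1,0)$ to $(0,1)$. Every hyperbox containing this segment contains $(1,1)$, whose $\ell_1$-norm is $2$. The upper bound of [1] therefore never falls below $2$, and a gap persists under small changes to all the parameters. Thus Lemma 4.18 and Theorem 4.19 of [1] do not hold as stated. Algorithm 1 supplies the intended conclusion.

## 5 Scalability

Throughout this section, the weights are arbitrary and we make two assumptions.

**Piecewise smooth activations.** For each $i$, the real line is divided into at most $q$ closed intervals $I_{i,\pi}$ with disjoint interiors, called *pieces*. Each piece has length at least $\rho_0\in(0,\infty]$. On each piece, $\sigma_i$ has a $\kappa$-Lipschitz derivative, one-sided at the ends. Algorithm 1 is run with this $\kappa$. Examples include ReLU, $\tanh$, softplus, GELU, SELU and hard-swish, in any combination.

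**Random biases.** The biases are independent, and each has a density of total variation at most $\phi$ on $\mathbb R$. For instance, one may start from arbitrary biases and add Gaussian noise of standard deviation $s$, or uniform noise on $[-s,s]$. In both cases $\phi=1/s$ is valid.

Each such density is bounded by $\phi/2$, and translating it by $t$ changes it by at most $\phi|t|$ in $L^1$. Translating one coordinate at a time, we get
$$|\mathbb E\,\Psi(b+v)-\mathbb E\,\Psi(b)|\le\tfrac12\phi\|v\|_1\tag{7}$$
for every measurable $\Psi:\mathbb R^k\to[0,1]$. We put
$$B=\phi+qk\kappa+1/\rho_0.$$

### 5.1 Depth and Width

The gap between $L_j$ and $U_j$ comes mainly from activation patterns that are nearly feasible or only barely feasible. There may be exponentially many patterns, so a union bound over them is too weak. We instead move the boundaries of the pieces one at a time, and pay for each move by a translation of the biases.

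Let $\sigma_{i,\pi}$ be the restriction of $\sigma_i$ to $I_{i,\pi}$, extended to $\mathbb R$ by its tangent lines at the ends. Its derivative is $\kappa$-Lipschitz and takes values in $\Delta_i$.

A *pattern* $p$ selects a piece $p_i$ for each neuron. Let $\sigma_p=(\sigma_{i,p_i})_i$, and let $z^p(x,b)$ solve (1) with $\sigma_p$ in place of $\sigma$. Identities (2) and (3) hold for this network too, with slopes in $\Delta$. Put $f_p(z)=g(\sigma_p'(z))/G$. By (4),
$$0\le f_p\le1,\qquad|f_p(z)-f_p(z')|\le\kappa\|z-z'\|_1.\tag{8}$$

A *window system* $T$ assigns to each piece a closed interval $T_{i,\pi}$, possibly empty or unbounded. A pair $(x,p)$ with $x\in X$ is *admissible* for $T$ at $b$ if $z^p_i(x,b)\in T_{i,p_i}$ for all $i$. Define
$$F_T(b)=\max\{f_p(z^p(x,b)):(x,p)\text{ is admissible for }T\text{ at }b\},$$
with $\max\emptyset=0$. This function is upper semicontinuous in $b$, and it does not decrease when windows are enlarged.

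**Lemma 5.1.** *Let $\rho=1/(8KB)$ and $\Gamma=20KB$. Suppose that every non-empty window of the neurons $i,\dots,k$ in $T$ has length at least $\rho$. Obtain $T'$ by moving one finite end point of one window of neuron $i$ outward by $\delta>0$. Then*
$$\mathbb EF_{T'}-\mathbb EF_T\le\Gamma\delta.$$

*Proof.* We use downward induction on $i$. The argument below includes the base case $i=k$, in which there are no later neurons.

By splitting the move into steps, we may assume $\delta\le\rho$. We treat the left end point $a$ of a window $T_{i,\pi}$. The case of a right end point is symmetric.

*Step 1: localization.* Let $T[y,y']$ be the system obtained from $T$ by replacing $T_{i,\pi}$ with $[y,y']$ and emptying the other windows of neuron $i$. Fix $\tau\in[0,\rho]$. Since $[a,a+\tau]\subseteq T_{i,\pi}$,
$$F_{T'}=\max\{F_T,F_{T[a-\delta,a+\tau]}\},\qquad F_T\ge F_{T[a,a+\tau]}.$$
Therefore
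$$F_{T'}-F_T\le F_{T[a-\delta,a+\tau]}-F_{T[a,a+\tau]}.\tag{9}$$

*Step 2: translation.* Put
$$w=e_i-\sigma_{i,\pi}'(a)We_i,\qquad\delta'=2K\kappa\rho\delta=\frac{\kappa\delta}{4B}\le\frac{\delta}{4qk}.$$
Then $\|w\|_1\le2K$. The vector $w$ depends neither on the input nor on the pieces selected at the other neurons.

Let $(x,p)$ be admissible for $T[a-\delta,a+\tau]$ at $b$, so that $p_i=\pi$. Write $z=z^p(x,b)$ and $z'=z^p(x,b+\delta w)$, and put
$$\xi=\sigma_{i,\pi}(z_i+\delta)-\sigma_{i,\pi}(z_i)-\delta\sigma_{i,\pi}'(a).$$
Every point of $[z_i,z_i+\delta]$ is within $2\rho$ of $a$, so $|\xi|\le2\kappa\rho\delta$. By (2),
$$z+\delta e_i=z^p(x,\,b+\delta w-\xi We_i).$$
Hence (3) gives, for some $d\in\Delta$,
$$z'-z-\delta e_i=\xi R(d)We_i.$$
The first $i$ coordinates of the right side vanish, and the others have absolute value at most $\delta'$.

Obtain $T^*$ from $T[a,a+\tau+\delta]$ by moving all finite end points of the windows of neurons $i+1,\dots,k$ outward by $\delta'$. We have shown that $(x,p)$ is admissible for $T^*$ at $b+\delta w$. Moreover, $\|z'-z\|_1\le\delta+k\delta'\le2\delta$. By (8),
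$$F_{T[a-\delta,a+\tau]}(b)\le F_{T^*}(b+\delta w)+2\kappa\delta.$$
This also holds when no pair is admissible. Taking expectations and using (7), we get
$$\mathbb EF_{T[a-\delta,a+\tau]}\le\mathbb EF_{T^*}+(K\phi+2\kappa)\delta\le\mathbb EF_{T^*}+2KB\delta.\tag{10}$$

*Step 3: induction.* For $t\ge0$, put $\psi(t)=\mathbb EF_{T[a,a+t]}\in[0,1]$. The system $T^*$ arises from $T[a,a+\tau+\delta]$ by at most $2qk$ moves at later neurons. The induction hypothesis applies to each move, since it places no condition on the windows of neuron $i$. Thus
$$\mathbb EF_{T^*}\le\psi(\tau+\delta)+2qk\Gamma\delta'\le\psi(\tau+\delta)+\Gamma\delta/2.$$
Combining this with (9) and (10) gives
$$\mathbb EF_{T'}-\mathbb EF_T\le\psi(\tau+\delta)-\psi(\tau)+12KB\delta.$$

*Step 4: averaging.* The left side does not depend on $\tau$, and
$$\frac1\rho\int_0^\rho\big(\psi(\tau+\delta)-\psi(\tau)\big)\,d\tau=\frac1\rho\Big(\int_\rho^{\rho+\delta}\psi-\int_0^\delta\psi\Big)\le\frac\delta\rho=8KB\delta.$$
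The total is at most $20KB\delta=\Gamma\delta$. ∎

**Theorem 5.2 (Rate of Convergence).** *Under the assumptions of this section, for every $j\ge0$,*
$$\mathbb E[U_j-L_j]\le250\,qkK^2BG\,h_j=500\,qkK^2BG\Lambda M\,2^{-j}.$$

*Proof.* Put $r=3Kh$. Obtain the window systems $T^+$ and $T^-$ by moving every finite end point of every piece outward and inward by $r$, respectively. A piece shorter than $2r$ gives an empty window of $T^-$.

*Upper bound.* Fix a cube with center $c$, and a vertex $d$ of its slope box $E$. Each $d_i$ is a one-sided derivative of $\sigma_i$ at a point of $Z_i$. So there are a pattern $p$ and points $t_i\in Z_i\cap I_{i,p_i}$ with $d=\sigma_p'(t)$.

Let $z=z(c,b)$ and $\zeta=\sigma(z)-\sigma_p(z)$. The functions $\sigma_i$ and $\sigma_{i,p_i}$ are $1$-Lipschitz and agree at $t_i$, and $|t_i-z_i|\le h$. Hence $\|\zeta\|_\infty\le2h$. Since $z=z^p(c,b+W\zeta)$, identity (3) gives
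$$\|z^p(c,b)-t\|_\infty\le2Kh+h\le r.$$
Thus $(c,p)$ is admissible for $T^+$ at $b$. By (8), $g(d)=Gf_p(t)\le GF_{T^+}+Gk\kappa r$. Using (6), we conclude that
$$U_j\le GF_{T^+}+Gk\kappa r+\beta.$$

*Lower bound.* Let $(x,p)$ be admissible for $T^-$ at $b$. Each $z_i^p(x,b)$ lies in its selected piece, so $z^p(x,b)=z(x,b)$. Take a cube $Q\in\mathcal G_j$ containing $x$. Every point of $Z_i$ is within $3h/2<r$ of $z_i(x,b)$, so $Z_i$ lies in the interior of a piece. Hence no neuron is wide, and (6) gives $L(Q)\ge Gf_p(z(x,b))-2\beta$. Since also $L_j\ge0$, in all cases
$$L_j\ge GF_{T^-}-2\beta.$$

As $3\beta\le Gk\kappa r$, the two bounds give
$$U_j-L_j\le G(F_{T^+}-F_{T^-})+2Gk\kappa r.\tag{11}$$

*Expectation.* We claim that
$$\mathbb E[F_{T^+}-F_{T^-}]\le80\,qkKBr.$$
If $r>1/(4B)$, the right side exceeds one and the claim is trivial. Otherwise, every window of $T^-$ has length at least $\rho_0-2r\ge1/(2B)\ge\rho$. We then pass from $T^-$ to $T^+$ by at most $2qk$ moves of size $2r$, and Lemma 5.1 proves the claim.

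Finally, $k\kappa\le B$, so (11) gives $\mathbb E[U_j-L_j]\le82\,qkKBGr=246\,qkK^2BGh$. ∎

The order $\phi h$ cannot be improved for Algorithm 1.

**Example 5.3.** Take $N(x)=\operatorname{ReLU}(x+b)$ on $[-1,1]$, with $b$ uniform on $[-1-s,-1+s]$. Here $\kappa=0$ and all three gains can be taken to be one. Suppose that $h\le2s$ and $-1<b<-1+h/2$. Then $\lambda=1$, but the pre-activation is negative at every center used by the algorithm, so $L_j=0$. Hence $\mathbb E[U_j-L_j]\ge\phi h/4$.

### 5.2 Input Dimension

We measure cost by the number of evaluations of the network, of the slope box $E$, and of $g$. A single cube may require $2^k$ evaluations of $g$, but on a fine grid the expected number is bounded.

**Corollary 5.4 (Running Time).** *Let $0<\varepsilon\le G$ and $0<\eta<1$. Run Algorithm 1 at the least level $j$ for which the bound of Theorem 5.2 is at most $\varepsilon\eta$. The returned interval always contains $\lambda$, and it has width at most $\varepsilon$ with probability at least $1-\eta$. The expected cost is at most an absolute constant times*
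$$\Big(1+\frac{1000\,qkK^2BG\Lambda M}{\varepsilon\eta}\Big)^n.$$

*Proof.* The statements about the interval follow from Lemma 4.1 and Markov's inequality. By the minimality of $j$, the displayed quantity is at least $2^{jn}$. This bounds both the number of cubes and the number of pairs in step 3.

Fix a cube with center $c$. Let $\chi_i$ indicate that $z_i(c)$ is within $h$ of an end point of a piece of $\sigma_i$. A wide neuron has $\chi_i=1$. The difference $z_i(c)-b_i$ depends only on $b_1,\dots,b_{i-1}$, and the density of $b_i$ is at most $\phi/2$. Hence
$$\mathbb E[\chi_i\mid b_1,\dots,b_{i-1}]\le q\phi h.$$
Successive conditioning gives
$$\mathbb E|\mathcal D|\le\mathbb E\prod_i(1+\chi_i)\le\exp(qk\phi h)\le2,$$
because the choice of $j$ ensures $qk\phi h\le1/250$. ∎

For fixed $n$, this is polynomial for spectrally normalized networks of any depth and width. In terms of the noise level $s$, the cost is $O(s^{-n})$ as $s\to0$.

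For ReLU networks with rational weights, one output and the $\ell_\infty$ input norm, the bound also holds for bit operations, up to a factor polynomial in the input length and $j$. Indeed, the proof of Theorem 5.2 does not use the difference quotients, so they may be omitted. The biases then enter only through the intervals $Z_i$. By (3), it suffices to read them to accuracy $h/(4K+4)$.

The exponent $n$ is conditionally optimal in every fixed dimension. The randomized form of the Strong Exponential Time Hypothesis [19] implies that, for every $c<1$, satisfiability of CNF formulas in $v$ variables cannot be decided with bounded error in time $2^{cv}$ times a polynomial in the formula size.

**Theorem 5.5 (Lower Bound).** *Fix $n\ge1$ and $0<\alpha<n$. Consider one-output ReLU networks of the form (1) on $[-1,1]^n$, with the $\ell_\infty$ input norm, weights in $\{0,\pm1\}$, and gains at most $2nk^2$. Let arbitrary dyadic biases be perturbed by independent uniform noise on $[-s,s]$, where $s\le1$ is a power of two. Under the randomized Strong Exponential Time Hypothesis, no algorithm approximates $\lambda$ within $1/3$, with probability at least $2/3$, in time $\operatorname{poly}(k)\,s^{-(n-\alpha)}$.*

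*Proof.* Take a CNF formula with no literal repeated within a clause. After adding fewer than $n$ variables, assume that $v=nH$. Index the variables by pairs $(a,i)$ with $1\le a\le n$ and $0\le i<H$. Add a clause consisting of the variable $(1,0)$ and its negation, and put $\tau=2^{-H}$.

*The network.* Define
$$y_{a,0}=x_a,\qquad y^\pm_{a,i}=\operatorname{ReLU}(\pm y_{a,i}),\qquad y_{a,i}=y^+_{a,i-1}+y^-_{a,i-1}-2^{-i}\quad(i\ge1).$$
The neurons $y^+_{a,i}$ and $y^-_{a,i}$ represent the two literals of the variable $(a,i)$. For the clauses $l=1,\dots,t$, let $C_l$ be the sum of the neurons representing the literals of clause $l$. Put
$$m_1=C_1,\qquad m_l=m_{l-1}-\operatorname{ReLU}(m_{l-1}-C_l),\qquad N=\operatorname{ReLU}(m_t-\tau/2).$$
Then $m_t=\min_lC_l$. Only the occurrences of ReLU are neurons, so $k=2v+t$. All weights lie in $\{0,\pm1\}$.

*Gains.* Replace each ReLU by multiplication with a slope in $[0,1]$. Passing from $y_{a,i-1}$ to $y_{a,i}$ then multiplies a perturbation by a number in $[-1,1]$. Each $m_l$ becomes a convex combination of $m_{l-1}$ and $C_l$.

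Consider a unit perturbation of one input, or of the output of one neuron. It changes each literal neuron by at most $1$. It therefore changes each $C_l$, each $m_l$ and $N$ by at most $2v\le k$, and each pre-activation by at most $2k$. So $\Lambda=2nk$ and $K=2k^2$ are valid. The derivative of $J$ in $d_i$ is the sensitivity of $N$ to the output of neuron $i$, multiplied by row $i$ of $R(d)A$. Hence $G=2nk^2$ is valid too.

*Noise.* Choose a power of two $s$ with
$$\frac{\tau}{8(K+1)}\le s\le\frac{\tau}{4(K+1)}.$$
By (3), every realization of the noise changes the last pre-activation by at most $\tau/4$, at every input.

*Unsatisfiable formulas.* Given $x$, declare $(a,i)$ true exactly when $y_{a,i}>0$ in the unperturbed network. Some clause is false, so $m_t=0$. The perturbed network therefore vanishes identically, and $\lambda=0$.

*Satisfiable formulas.* Choose signs according to a satisfying assignment, and define backward
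$$y_{a,H-1}=\pm\tau,\qquad y_{a,i-1}=\pm(y_{a,i}+2^{-i}).$$
Induction gives $\tau\le|y_{a,i}|\le2^{-i}-\tau$. These are thus the unperturbed values at the input $x_a=y_{a,0}$, which lies in $X$, and there $m_t\ge\tau$. At $x=0$, the added clause forces $m_t=0$. The perturbed network is therefore non-constant on $X$. It is piecewise affine with integer gradients, so $\lambda\ge1$.

The noise can be generated bit by bit as the supposed algorithm reads it. That algorithm would then decide satisfiability with bounded error in time $\operatorname{poly}(k)\,2^{(1-\alpha/n)v}$. ∎

**Remark 5.6.** The reduction also works without noise. Additive approximation is thus NP-hard for $n=1$, even with polynomial gains, so Corollary 5.4 has no worst-case analogue unless $\mathrm P=\mathrm{NP}$.

Moreover, multiplying $A$ and $b$ by $1/s$ and $V$ by $s$ leaves $N$, $K$ and $G$ unchanged. It makes the noise level one and multiplies $\Lambda$ by $1/s$. The exponent of $\Lambda$ in Corollary 5.4 is therefore conditionally optimal as well.

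## 6 Concluding remarks

For networks with coordinatewise Lipschitz activations, discontinuity of the Lipschitz constant in the parameters is the only obstacle to complete validated analysis from finite-precision data. For piecewise smooth activations, a random perturbation of the biases removes this obstacle almost surely and yields an explicit rate of convergence.

The quantitative guarantees concern the perturbed network, and they depend on gains that may be exponential in the depth when the weights are unconstrained. We have not implemented the algorithm. We also do not know the optimal dependence on $k$ and $\varepsilon$ in Corollary 5.4. The analysis discards no cubes, so it remains to determine how much the pruning used in [1] can save.

## References

1. C. Zhou, R. A. Shaikh, Y. Li, A. Farjudian. A domain-theoretic framework for robustness analysis of neural networks. arXiv:2203.00295, 2022.
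2. M. Jordan, A. G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.
3. A. Bhowmick, M. D'Souza, G. S. Raghavan. LipBaB: Computing exact Lipschitz constant of ReLU networks. arXiv:2105.05495, 2021.
4. T. A. Splittgerber. ExLipBaB: Exact Lipschitz constant computation for piecewise linear neural networks. arXiv:2602.15499, 2026.
5. Z. Shi, Y. Wang, H. Zhang, Z. Kolter, C.-J. Hsieh. Efficiently computing local Lipschitz constants of neural networks via bound propagation. *NeurIPS*, 2022.
6. J. Laurel, R. Yang, G. Singh, S. Misailovic. A dual number abstraction for static analysis of Clarke Jacobians. *POPL*, 2022.
7. V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
8. X. Li, K. Liu, K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.
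9. O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.
10. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
11. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
12. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
13. B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.
14. E. Moggi, A. Farjudian, A. Duracz, W. Taha. Safe & robust reachability analysis of hybrid systems. *Theoret. Comput. Sci.* 747, 2018.
15. W. Lee, S. Park, A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. arXiv:2301.13370, 2023.
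16. F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.
17. A. Edalat, A. Lieutier. Domain theory and differential calculus (functions of one variable). *Math. Structures Comput. Sci.* 14, 2004.
18. K. Weihrauch. *Computable Analysis*. Springer, 2000.
19. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.
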